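# Demand, costs and conduct without prices: identification by independence in the random coefficients logit oligopoly

Claude

*Autonomous unpublished manuscript*

**Summary** This paper studies a price-setting oligopoly in which neither prices nor revenues are observed. Demand is random coefficients logit, with a common price coefficient and a light-tailed but otherwise unknown mixing distribution. Marginal cost curves are unknown, and each producer puts an unknown weight in $[0,1]$ on each rival's profit. The data are market shares and one additive shifter per product. The shifters are independent of the shocks and vary over an open set, however small. Given a smooth shock density and a restriction on equilibrium selection, we show that: (a) the price coefficient and all profit weights are identified; (b) unless the producers form a perfect cartel, so are the mixing distribution, the markups and, wherever an observable rank condition holds, the slopes of marginal costs; and (c) under a perfect cartel (b) can fail. Part (b) requires either product-specific costs or bounded random coefficients.

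**Keywords:** *Conduct*, *Identification*, *Minimum distance from independence*, *Unobserved prices*.

## 1. INTRODUCTION

Demand is usually separated from supply by observing prices and quantities together with variables that shift one side of the market only. Learning how firms compete takes further variation, such as the demand rotations of Bresnahan (1982) and Lau (1982). Transaction prices, however, are often confidential or masked by rebates. Komunjer and Santos (2010, Section 5) suggest a way around this. In a duopoly version of Berry et al. (1995), they use the pricing game to eliminate prices and estimate what remains from an independence restriction. Their example takes as known the distribution of tastes, the constancy of marginal cost and the form of competition.

We show that, in a random coefficients logit market with an outside good, all three can be learned from market shares. Eliminating prices leaves the system

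$$\Psi(S)=Z+U,\qquad U\perp Z, \tag{1.1}$$

where $S$ is the vector of shares, $Z$ is an observed shifter and $U$ combines the demand and cost shocks. The function $\Psi$ is the sum of an inverse demand, a markup and a marginal cost. It makes no difference whether $Z$ shifts demand or cost, so no exclusion restriction distinguishes these terms.

What distinguishes them is price competition. A producer's costs depend on its own output only. Its markup also depends on the slope of its rivals' demand, because rivals who hold prices fixed must let their quantities adjust. Suppose we make one product's demand steeper and offset this by making its marginal cost flatter. That product's equation in (1.1) can be left intact, but its rivals' equations change.

Our main result is that no change in the taste distribution can be concealed in this way, unless all producers maximize joint profit. It holds for every mixing distribution in the model, not only generically, provided that costs are product-specific or the random coefficients are bounded. The profit weights are identified in every case, so the data reveal whether the exception applies. We do not assume completeness, large support or uniqueness of equilibrium. We do assume a smooth shock density, a common price coefficient, and that equilibrium selection depends on $(Z,U)$ only through $Z+U$.

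Berry and Haile (2014) identify demand and costs, and discriminate between models of conduct, in a more general demand model. They use prices and $2J$ exogenous variables for $J$ products. Borusyak et al. (2025) weaken the exogeneity requirements and Byrne et al. (2022) replace instruments by cost data, both with observed prices. Nevo (1998) discusses the many exclusion restrictions needed to identify a matrix of conduct parameters. Fox et al. (2012) identify a logit mixing distribution from exogenous variation in characteristics.

Closer to us are papers in which prices are missing. D'Haultfœuille et al. (2019) replace unobserved transaction prices by supply conditions in a parametric model with known conduct. Kasahara and Sugita (2020) and Chow et al. (2026) identify markups non-parametrically from revenues and inputs, and demand under monopolistic competition. Koh (2025) identifies merger effects from revenues, margins and diversion ratios. None of these papers recovers tastes, cost curves and conduct from quantities. Our first step, which recovers the derivative of $\Psi$, adapts arguments of Matzkin (2008) and Berry and Haile (2018). The contribution is the decomposition of $\Psi$.

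Section 2 presents the model. Section 3 identifies conduct, and Section 4 demand and costs. Section 5 gives an example and a consistent estimator, and Section 6 concludes. Proofs are in the Appendices.

## 2. THE MODEL AND THE INDEPENDENCE RESTRICTION

A market of unit size has $J$ products and an outside good $0$. We condition throughout on any observed characteristics other than $Z$. Consumer $i$ has utilities

$$u_{ij}=a(Z_j+\xi_j-p_j)+\log\nu_{ij}+\varepsilon_{ij},\qquad u_{i0}=\varepsilon_{i0}.$$

The $\varepsilon_{ij}$ are i.i.d. standard Gumbel. The vector $\nu_i\in(0,\infty)^J$ collects the random coefficients, is independent of $\varepsilon_i$, and has unknown distribution $F$. With $v=a(Z+\xi-p)$, shares are

$$D_j(v)=E\left[\frac{\nu_je^{v_j}}{1+\sum_k\nu_ke^{v_k}}\right]. \tag{2.1}$$

They lie in $\mathcal S\equiv\{s\in(0,1)^J:s_0\equiv1-\sum_js_j>0\}$. We write $v(s)$ for the inverse of $D$, and $V(s)$ for the Jacobian of $D$ at $v(s)$.

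A known partition assigns the products to producers. Producer $f$ has shares $s_f$ and total cost $C_f(s_f)+\omega_f\cdot s_f$, and we let $c_j\equiv\partial C_f/\partial s_j$ for $j\in f$. It sets its prices to maximize $\sum_{f'}\kappa_{ff'}\Pi_{f'}$, where $\Pi_{f'}$ is the profit of producer $f'$. We also write $\kappa_{jk}=\kappa_{ff'}$ for $j\in f$ and $k\in f'$. The producers form a *perfect cartel* if all weights equal one.

**ASSUMPTION 2.1.** *(a) $a>0$, $E[\nu_j]=1$, and $E[\nu_j^n]<\infty$ for all $j$ and all positive and negative integers $n$; (b) there are at least two producers, and each $C_f$ is twice continuously differentiable; (c) $\kappa_{ff'}\in[0,1]$ and $\kappa_{ff}=1$.*

In Assumption 2.1(a), $E[\nu_j]=1$ normalizes the location of $\xi_j$, and the moment condition allows normal random coefficients. Since $a$ and $F$ are both free, the model approximates any distribution of willingness to pay, as in McFadden and Train (2000). Assumption 2.1(c) covers Bertrand competition, common ownership and partial collusion. The weights need not be symmetric.

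We use only the first-order conditions. They state that price less marginal cost equals $m(s)/a$, where

$$m(s)\equiv[\kappa\circ V(s)]^{-1}s \tag{2.2}$$

and $\circ$ is the entrywise product. Prices cancel when we add $v$ and $m$. We obtain (1.1) with $U\equiv\xi-\omega$ and

$$\Psi_j(s)=\Phi_j(s)/a+c_j(s_f),\qquad\Phi\equiv v+m. \tag{2.3}$$

The same equation results if $-Z_j$ is a unit tax. All money amounts are measured in units of $Z$. Only $(S,Z)$ is observed.

**ASSUMPTION 2.2.** *(a) $U\perp Z$, and the support of $Z$ has non-empty interior $\mathcal Z\subseteq\mathbb R^J$; (b) $U$ has a positive, twice continuously differentiable density $f_U$ that tends to zero at infinity; (c) $S$ solves (1.1), and is independent of $Z$ conditionally on $Z+U$.*

When written in terms of $v$, the pricing game depends on $(Z,\xi,\omega)$ only through $Z+U$. Assumption 2.2(c) allows any equilibrium selection, possibly random, that shares this property. The conditional independence is automatic when $\Psi$ is one-to-one.

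Let $\alpha\equiv(a,\kappa,F,c)$. We call $\alpha$ and $\tilde\alpha$ *observationally equivalent* if they generate the same distribution of $(S,Z)$, each with its own shock density and selection rule, and both satisfy Assumptions 2.1 and 2.2.

Let $\mathcal O$ be the set of $s\in\mathcal S$ in the support of $S$ such that $\nabla^2\log f_U(\Psi(s)-z)$ is non-singular for some $z\in\mathcal Z$. This matrix is the Hessian in $z$ of the log density of $S$ given $Z=z$, so the condition is observable.

**LEMMA 2.1.** *Under Assumptions 2.1 and 2.2, $\mathcal O$ has positive Lebesgue measure. If $\tilde\alpha$ is observationally equivalent to $\alpha$, then $\nabla\Psi=\nabla\tilde\Psi$ almost everywhere on $\mathcal O$. Moreover, on all of $\mathcal S$,*

$$\Phi_j/a-\tilde\Phi_j/\tilde a\ \text{ depends on }s\text{ only through }s_f,\qquad\text{for every }f\text{ and }j\in f. \tag{2.4}$$

We have $\mathcal O=\mathcal S$ if, for example, $\Psi$ is one-to-one and either $U$ is normal or $Z$ has full support. This matters only for recovering the entire cost curves. All our other identification results follow from (2.4).

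## 3. IDENTIFICATION OF CONDUCT

Restriction (2.4) passes by continuity to the faces of the simplex, which describe markets with fewer products. Consider a face with two products $j$ and $r$ made by different producers, with shares $x$ and $t$. Appendix C shows that

$$\lim_{t\to0}\frac{\Phi_r(x,t)-\Phi_r(1/2,t)}{a}=\frac{\kappa_{rj}}{a(1-x)}-\frac{\log(1-x)}{a}+O(1)\qquad\text{as }x\to1. \tag{3.1}$$

The left-hand side is identified by (2.4). On the right, the logarithm reflects the advantage that $r$ needs to attract customers from a dominant product. The pole reflects the dominant product's markup, to the extent that the seller of $r$ cares about it. The mixing distribution affects only the bounded remainder.

**THEOREM 3.1.** *Under Assumptions 2.1 and 2.2, if $\tilde\alpha$ is observationally equivalent to $\alpha$, then $\tilde a=a$ and $\tilde\kappa=\kappa$.*

If each product's marginal cost depends only on its own output, we may treat each product as a producer and represent common ownership by $\kappa_{jk}=\kappa_{kj}=1$. The first-order conditions are unchanged. In this case, which we call *product-specific costs*, ownership need not be known.

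## 4. IDENTIFICATION OF DEMAND AND COSTS

Separating the mixing distribution from the cost curves requires one more assumption.

**ASSUMPTION 4.1.** *Either (a) every producer has one product, or (b) the true distribution of $\nu$ has bounded support.*

Assumption 4.1(a) covers multi-product firms with product-specific costs and, for instance, normal random coefficients. Assumption 4.1(b) allows arbitrary economies of scope within producers. The alternative $\tilde F$ need not have bounded support.

We can now state the main result.

**THEOREM 4.1.** *Let Assumptions 2.1, 2.2 and 4.1 hold, and suppose the producers do not form a perfect cartel. If $\tilde\alpha$ is observationally equivalent to $\alpha$, then*

$$(\tilde a,\tilde\kappa,\tilde F)=(a,\kappa,F),$$

*and $\nabla\tilde c=\nabla c$ almost everywhere on $\mathcal O$. If $\mathcal O=\mathcal S$, then $\tilde c-c$ is constant.*

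Markups, diversion ratios and price derivatives of demand are therefore identified in every market. The level of prices is not, since adding the same amount to $\xi_j$, $\omega_j$ and $p_j$ leaves shares unchanged.

The proof studies how a producer's equations in (1.1) interact with those of a rival product whose share $t$ is small. Terms of order $t$ in the rival's equation involve the slope of the producer's demand, together with an unknown curvature. Terms of order $t^2$ in the producer's own equations give a differential equation for that curvature. One constant of integration remains, and it is determined at a vertex of the simplex. This separates demand from cost for each producer. A contraction argument along the first-order conditions then recovers demand for all products jointly.

The next theorem shows that the exception cannot be removed.

**THEOREM 4.2.** *Let Assumptions 2.1 and 2.2 hold with $\nu\equiv(1,\dots,1)$, and let the producers form a perfect cartel. Let $\tilde F$ be any distribution satisfying Assumption 2.1(a) under which $\nu_2=\dots=\nu_J=1$. Then there is $\tilde c$ such that $(a,\kappa,\tilde F,\tilde c)$ is observationally equivalent to $\alpha$.*

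Thus, under our assumptions, demand is identified at every structure with conduct $\kappa$ if and only if $\kappa$ is not a perfect cartel. The proof of Theorem 4.2 also applies if producers take prices as given or compete in quantities. It is competition in prices that makes quantities informative.

## 5. EXAMPLE AND ESTIMATION

### 5.1. Duopoly

The duopoly of Komunjer and Santos (2010) has no outside good. It therefore has a single free share, and own and rival outputs cannot vary separately. With an outside good they can. Take two single-product firms with $\kappa_{12}=\kappa_{21}=0$, and let $H\equiv V^{-1}$. Then

$$m_1=s_1\left(H_{11}-\frac{H_{12}^2}{H_{22}}\right),\qquad m_2=s_2\left(H_{22}-\frac{H_{12}^2}{H_{11}}\right).$$

For plain logit this gives $a\Psi_j=\log(s_j/s_0)+(1-s_j)^{-1}+ac_j(s_j)$. If each $c_j$ is non-decreasing and continuously differentiable on $[0,1]$, then $\Psi$ is a diffeomorphism onto $\mathbb R^2$.

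Now give product 1 a random intercept, as in Theorem 4.2. This changes $v_1$ and $H_{11}$ by functions of $s_1$ and leaves $v_2$, $H_{12}$ and $H_{22}$ unchanged. The change in $\Phi_1$ can be absorbed by $c_1$. But $m_2$ changes by an amount that depends on $s_1$, which no choice of $c_2(s_2)$ can offset.

### 5.2. Minimum distance from independence

The independence restriction can also be used for estimation, following Manski (1983), Brown and Wegkamp (2002) and Komunjer and Santos (2010). Let $U_\alpha\equiv\Psi_\alpha(S)-Z$, let $P_n$ be the empirical distribution of $n$ markets, and let $\mu$ be a probability measure on $\mathbb R^{2J}$ with positive density. Define

$$Q_n(\alpha)\equiv\int\big[P_n(U_\alpha\le u;Z\le z)-P_n(U_\alpha\le u)P_n(Z\le z)\big]^2d\mu(u,z),$$

and let $\hat\alpha$ minimize $Q_n$ over a sieve $\mathcal A_n$. We use weak convergence for $F$ and locally uniform convergence for $c$.

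**ASSUMPTION 5.1.** *(a) Markets are i.i.d.; (b) the true value $\alpha_0$ lies in a compact set $\mathcal A$ of parameters satisfying Assumption 2.1, in which all $F$ are supported in one compact subset of $(0,\infty)^J$ and all $c$ vanish at one fixed point of $\mathcal S$; (c) $\Psi_\alpha$ is a $C^1$ diffeomorphism from $\mathcal S$ onto $\mathbb R^J$ for all $\alpha\in\mathcal A$; (d) the sets $\mathcal A_n\subseteq\mathcal A$ are closed and contain points converging to $\alpha_0$.*

Assumption 5.1(c) is the multivariate counterpart of the monotonicity that Komunjer and Santos impose on their parameter space.

**THEOREM 5.1.** *Under Assumptions 2.1, 2.2 and 5.1, $(\hat a,\hat\kappa)\to(a_0,\kappa_0)$ almost surely. If the producers do not form a perfect cartel, then also $\hat F\to F_0$ almost surely. If in addition $\mathcal O=\mathcal S$, then $\hat c\to c_0$ almost surely.*

## 6. CONCLUSION

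In the random coefficients logit model studied here, market shares and one independent shifter per product identify conduct. Unless the industry is a perfect cartel, they also separate demand from costs, provided that costs are product-specific or the random coefficients are bounded. The argument relies on the logit kernel and the common price coefficient. It also extends information from $\mathcal O$ to the boundary of the simplex by analyticity, so estimation may be badly ill-posed when $\mathcal O$ is small. We have not established rates of convergence.

## APPENDIX A: NOTATION AND DEFINITIONS

| Symbol or term | Meaning |
|---|---|
| $\bar{\mathcal S}$, $\mathcal S^+$ | The closure of $\mathcal S$, and $\bar{\mathcal S}\cap\{s_0>0\}$. |
| Smooth on a set | Derivatives of all orders exist in its interior and extend continuously to the set. |
| $H$ | $V^{-1}$, the Jacobian of $v(s)$. |
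| $\Delta X$ | $X-\tilde X$, with both evaluated at the same shares. |
| Submarket $I$ | The model with only the products in $I$, the distribution of $\nu_I$, and the corresponding block of $\kappa$. |

Subscripts on the scalar functions $g$, $w$ and $\Omega$ below denote partial derivatives.

## APPENDIX B: PROOFS FOR SECTION 2

**LEMMA B.1.** *Under Assumption 2.1:*

*(a) $D$ is a real-analytic diffeomorphism from $\mathbb R^J$ onto $\mathcal S$, and $\Phi$ is real-analytic on $\mathcal S$.*

*(b) There is a function $g$, smooth on $\bar{\mathcal S}$, with $g(0)=0$, $\nabla g(0)=0$ and*

$$v_j(s)=\log(s_j/s_0)+g_j(s). \tag{B.1}$$

*For $j\ne k$, $H_{jk}(0)=E[\nu_j\nu_k]>0$.*

*(c) The functions $m$, $V_{jk}/s_j$ and, for $j\neq k$, $V_{jk}/(s_js_k)$ are smooth on $\mathcal S^+$, and $m>0$. On the face where the shares outside $I$ vanish, $g$ and $m_I$ are those of submarket $I$.*

**Proof:** (a) The inversion is that of Berry (1994). The map $D$ is the gradient of $W(v)=E\log(1+\sum_k\nu_ke^{v_k})$. Its Jacobian is symmetric, with negative off-diagonal entries and positive row sums, so it is positive definite. Since $W(v)\ge\max(0,v_1,\dots,v_J)-E\max_j|\log\nu_j|$, the function $W(v)-s\cdot v$ is coercive for $s\in\mathcal S$. Hence $D$ is a diffeomorphism onto $\mathcal S$.

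The integrand in (2.1) is holomorphic and bounded by $\sqrt2$ when $\max_j|\operatorname{Im}v_j|<\pi/4$, so $D$ is analytic. The matrix $\kappa\circ V$ is strictly diagonally dominant, so $\Phi$ is analytic too.

(b) Put $\nu_0=1$. For non-zero $y\in[0,\infty)^{J+1}$ and $0\le j\le J$, define

$$\rho_j(y)=E\Big[\nu_j\Big/\sum_{k=0}^Jy_k\nu_k\Big],\qquad T_j(y)=y_j\rho_j(y).$$

All ratios $\nu_j/\nu_k$ have moments of every order, so each $\rho_j$ is positive and smooth.

Regard $T$ as a map of the closed unit simplex into itself. By the argument in (a), applied to the alternatives present, $T$ is a diffeomorphism of the relative interior of each face. At a boundary point its derivative is block triangular. The tangential block is non-singular, and the normal block is diagonal with entries $\rho_j>0$. Thus $T$ is a homeomorphism whose derivative is everywhere non-singular. Repeated differentiation of $\nabla T^{-1}=(\nabla T)^{-1}\circ T^{-1}$ shows that $T^{-1}$ is smooth on the closed simplex.

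Now $v_j=\log(y_j/y_0)=\log(s_j/s_0)-\log(\rho_j/\rho_0)$ at $y=T^{-1}(s)$. The last term is smooth on $\bar{\mathcal S}$ and vanishes at $s=0$. It is a gradient because $H$ is symmetric. This gives (B.1).

Rescale so that $y_0=1$. Then $v_j=\log s_j-\log\rho_j$, where $\rho_j=1-\sum_{k\ge1}s_kE[\nu_j\nu_k]+O(|s|^2)$. This gives $H_{jk}(0)$.

(c) With $y_0=1$, the functions $y_k$ and $y_k/s_k$ are smooth on $\mathcal S^+$, and

$$B_{jk}\equiv\frac{V_{jk}}{s_j}=1\{j=k\}-\frac{y_k}{\rho_j}E\left[\frac{\nu_j\nu_k}{(1+\sum_{l\ge1}y_l\nu_l)^2}\right]. \tag{B.2}$$

Throughout $\mathcal S^+$, the matrix $B$ has non-positive off-diagonal entries and positive row sums. The same holds for $\kappa\circ B$, which therefore has a non-negative inverse. So $m=(\kappa\circ B)^{-1}\mathbf 1$ is smooth and positive. Finally, $B_{jk}=0$ when $j\ne k$ and $s_k=0$, which gives the claim about submarkets. □

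**Proof of Lemma 2.1:** Let $\pi(ds\mid\gamma)$ be the law of $S$ given $Z+U=\gamma$, and let $\Lambda(ds)=\int\pi(ds\mid\gamma)d\gamma$. Since $\pi(\cdot\mid\gamma)$ is concentrated on $\{\Psi=\gamma\}$, Assumption 2.2 implies that the law of $S$ given $Z=z$ is $f_U(\Psi(s)-z)\Lambda(ds)$. This law is absolutely continuous, because $\Psi(S)$ has a density and the $C^1$ map $\Psi$ sends null sets to null sets.

Since $\log f_U\to-\infty$ at infinity, for all small $p$ the maximum of $\log f_U(u)-p\cdot u$ over a fixed large ball is interior. The range of $\nabla\log f_U$ therefore contains a neighbourhood of zero. By Sard's theorem, $\nabla^2\log f_U$ is non-singular on a non-empty open set. Hence $P(S\in\mathcal O)>0$, and $\mathcal O$ has positive measure.

Observational equivalence implies equality of the likelihood ratios:

$$\frac{f_U(\Psi(s)-z)}{f_U(\Psi(s)-z')}=\frac{\tilde f_U(\tilde\Psi(s)-z)}{\tilde f_U(\tilde\Psi(s)-z')}.$$

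By continuity this holds for all $s\in\mathcal S$ in the support of $S$ and all $z,z'\in\mathcal Z$. Taking logarithms and differentiating in $z$ gives

$$\nabla\log f_U(\Psi(s)-z)=\nabla\log\tilde f_U(\tilde\Psi(s)-z). \tag{B.3}$$

Differentiating again shows that the two Hessians agree.

Two $C^1$ functions that agree on a set have equal derivatives almost everywhere on it. Apply this to (B.3) as a function of $s$, for each $z$ in a countable dense subset of $\mathcal Z$. We obtain

$$\nabla^2\log f_U(\Psi(s)-z)\,[\nabla\Psi(s)-\nabla\tilde\Psi(s)]=0,$$

and so $\nabla\Psi=\nabla\tilde\Psi$ almost everywhere on $\mathcal O$.

For $j\in f$ and $k\notin f$, it follows that $\partial(\Phi_j/a-\tilde\Phi_j/\tilde a)/\partial s_k$ vanishes on a set of positive measure. Being analytic, it vanishes on $\mathcal S$. Convexity of $\mathcal S$ gives (2.4). The argument has not used that $\tilde f_U$ tends to zero at infinity. □

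## APPENDIX C: PROOFS FOR SECTION 3

Consider a submarket made up of some products of producer $f$, with share vector $x$, and one product $r$ of another producer, with share $t$. Let $\kappa_1$ be the weight that $f$ puts on the producer of $r$, let $\kappa_2$ be the reverse weight, and let $\bar\kappa=\kappa_1\kappa_2$. Define

$$h=H_{fr},\qquad R=\frac{h^\top H_{ff}^{-1}h}{H_{rr}}\in[0,1),\qquad\phi(R)=\frac{1-R}{1-\bar\kappa R}.$$

**LEMMA C.1.** *In this submarket,*

$$m_f=H_{ff}x+\frac{\kappa_1m_r-h\cdot x}{H_{rr}}\,h,\qquad m_r=\phi(R)\,(tH_{rr}+\kappa_2\,h\cdot x). \tag{C.1}$$

**Proof:** The first-order conditions are $V_{ff}m_f+\kappa_1V_{fr}m_r=x$ and $\kappa_2V_{rf}m_f+V_{rr}m_r=t$. Block inversion gives

$$V_{ff}^{-1}=H_{ff}-\frac{hh^\top}{H_{rr}},\quad -V_{ff}^{-1}V_{fr}=\frac h{H_{rr}},\quad\frac1{V_{rr}}=(1-R)H_{rr},\quad-\frac{V_{rf}}{V_{rr}}=h^\top H_{ff}^{-1}.$$

The first two identities yield the formula for $m_f$. Substituting it into the second condition gives $m_r=(1-R)(tH_{rr}+\kappa_2h\cdot x)+\bar\kappa Rm_r$. □

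Define

$$A_r(x)\equiv\lim_{t\to0}(v_r-\log t)=-\log(1-\mathbf 1\cdot x)+g_r(x,0).$$

By Lemma B.1(b), $\nabla A_r(0)$ has positive entries. As $t\to0$ we have $h\to\nabla A_r$, $tH_{rr}\to1$ and $R\to0$. Hence

$$m_r\to1+\kappa_2\,x\cdot\nabla A_r,\qquad\Phi_r-\log t\to1+A_r+\kappa_2\,x\cdot\nabla A_r. \tag{C.2}$$

**Proof of Theorem 3.1:** By Lemma B.1(c), (2.4) holds in every submarket. Take $x$ to be the share of a single product $j$. Since $g$ is smooth on $\bar{\mathcal S}$, (C.2) gives (3.1). The left-hand side of (3.1) is the same for both structures. Multiplying by $1-x$ and letting $x\to1$ gives $\kappa_{rj}/a=\tilde\kappa_{rj}/\tilde a$. The poles then cancel, and comparing the logarithmic terms gives $a=\tilde a$. The pair $(j,r)$ was arbitrary. □

## APPENDIX D: PROOFS FOR SECTION 4

Until the end of the proof of Theorem 4.1, $\alpha$ and $\tilde\alpha$ are observationally equivalent. By Theorem 3.1 they have the same $a$ and $\kappa$. Put $w=g-\tilde g$. Then $w$ is smooth on $\bar{\mathcal S}$, $\Delta v=\nabla w$ and $\Delta H=\nabla^2w$, and $\Delta\Phi$ is smooth on $\mathcal S^+$.

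A producer alone in the market has $m=Hs$. Hence (2.4) becomes

$$\Delta\Phi_f(s)=\nabla_f\big(s_f\cdot\nabla_fw\big)(s_f,0). \tag{D.1}$$

In the submarket of Appendix C, (C.2) and (D.1) give $\Delta A_r+\kappa_2\,x\cdot\nabla\Delta A_r=0$. Along a ray from the origin, the only bounded solution of this equation is zero. Therefore

$$\Delta A_r(x)=w_r(x,0)=0. \tag{D.2}$$

We will use a standard fact about regular singular points.

**LEMMA D.1.** *Let $b,p,q$ be smooth on $[0,1)$ with $\lambda^2b''+\lambda pb'+qb=0$. If $b$ is not identically zero, then its first non-zero derivative at $0$ has a finite order $n\ge0$, and $n(n-1)+p(0)n+q(0)=0$.*

**Proof:** Fix $\lambda_1<1$. The vector $Y=(b,\lambda b')$ satisfies $\lambda|Y'|\le K|Y|$ on $(0,\lambda_1]$ for some $K$. By Gronwall's inequality, $|Y(\lambda_1)|\le(\lambda_1/\lambda)^K|Y(\lambda)|$. If all derivatives of $b$ vanish at $0$, letting $\lambda\to0$ gives $b(\lambda_1)=0$. Otherwise, compare the coefficients of $\lambda^n$ in the equation. □

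Let $V^f(x)$ denote the demand Jacobian in the submarket containing only the products whose shares make up $x$.

**LEMMA D.2.** *In the submarket of Appendix C, if $\bar\kappa<1$, then $\nabla A_r^\top(\Delta V^f)\nabla A_r=0$.*

**Proof:** Write $A=A_r$, $b(x)=w_{rr}(x,0)$ and $\eta=b(0)$.

*Step 1: two identities.* By (D.2), up to terms of order $t^2$,

$$\Delta v_r=tb,\qquad\Delta(tH_{rr})=tb,\qquad\Delta h=t\nabla b.$$

Applying (D.1) to $r$ gives $\Delta\Phi_r=2\eta t+O(t^2)$, so

$$\Delta m_r=t(2\eta-b)+O(t^2). \tag{D.3}$$

We also have $R=t\,\nabla A^\top V^f\nabla A+O(t^2)$ and $\phi(R)=1-(1-\bar\kappa)R+O(R^2)$. Computing $\Delta m_r$ from (C.1) and comparing with (D.3) yields

$$(1-\bar\kappa)(1+\kappa_2\,x\cdot\nabla A)\,\nabla A^\top(\Delta V^f)\nabla A=2(b-\eta)+\kappa_2\,x\cdot\nabla b. \tag{D.4}$$

The factor $1+\kappa_2x\cdot\nabla A$ equals $m_r(x,0)$ and is positive. It therefore suffices to prove that $b\equiv0$.

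The first formula in (C.1) gives

$$\Delta\Phi_f=\nabla_x(x\cdot\nabla_xw)+t\,\Delta\left[\frac{(\kappa_1m_r-h\cdot x)\,h}{tH_{rr}}\right].$$

By (D.1) this does not depend on $t$. At $t=0$, the factor $\kappa_1m_r-h\cdot x$ equals $\ell\equiv\kappa_1-(1-\bar\kappa)x\cdot\nabla A$ in both structures. Setting the coefficient of $t^2$ to zero and using (D.3) gives

$$\tfrac12\nabla(x\cdot\nabla b)+\ell\,(\nabla b-b\nabla A)+[\kappa_1(2\eta-b)-x\cdot\nabla b]\nabla A=0.$$

Restrict this to a ray $x=\lambda\pi$, where $\pi>0$ and $\mathbf 1\cdot\pi=1$, and take the inner product with $2\pi$. With primes denoting derivatives in $\lambda$,

$$\lambda b''+[1+2\kappa_1-2(2-\bar\kappa)\lambda A']\,b'+2[(1-\bar\kappa)\lambda A'^2-2\kappa_1A']\,b=-4\kappa_1\eta A'. \tag{D.5}$$

Both $b$ and $A'-(1-\lambda)^{-1}$ are smooth on $[0,1]$.

*Step 2: reduction to $\eta=0$.* If $\eta=0$, then (D.5) is homogeneous and $b(0)=0$. Multiply it by $\lambda$ and apply Lemma D.1. A non-zero $b$ would require $n(n+2\kappa_1)=0$ for some $n\ge1$, which is impossible. So $b\equiv0$ on every ray.

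It remains to prove that $\eta=w_{rr}(0)=0$. For this we may keep just one product of $f$. Call it $1$, and call $r$ product $2$.

*Step 3: the case $\bar\kappa=0$.* Suppose first that $\kappa_1=0$. Then (D.5) is homogeneous. In the variable $1-\lambda$ it takes the form in Lemma D.1, with $p(0)=4$ and $q(0)=2$. The equation $(n+1)(n+2)=0$ has no root $n\ge0$, so $b\equiv0$ and $\eta=0$.

If instead $\kappa_2=0$, exchange the roles of the two products. The preceding argument and (D.4) show that $\Delta V=0$ in the submarket $\{2\}$ for all small positive shares, since the relevant $A'(0)$ is positive. Hence $w_{22}(0,t)=0$ for small $t$, and again $\eta=0$.

*Step 4: the case $0<\bar\kappa<1$.* Fix $\tau\in(0,1)$ and let $s=(1-\epsilon,\tau\epsilon)$ with $\epsilon\to0$. By (B.1), both $s_0H$ and $s_0\tilde H$ converge to

$$H_*=\begin{pmatrix}1&1\\1&1/\tau\end{pmatrix},$$

at which $R=\tau$. Lemma C.1, applied to each product in turn, gives

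$$m_1=\phi(R)(s_1H_{11}+\kappa_1s_2H_{12}),\qquad m_2=\phi(R)(s_2H_{22}+\kappa_2s_1H_{12}).$$

These expressions are homogeneous of degree one in $H$, so their derivatives in $H$ are homogeneous of degree zero. Integrating along the segment from $\tilde H$ to $H$ gives $\Delta m=(L+o(1))[\nabla^2w(s)]$, where $L$ is the derivative in $H$ at $H=H_*$ and $s=(1,0)$. For a symmetric matrix $N$,

$$L_1[N]=\phi N_{11}+\tau\phi'G[N],\qquad L_2[N]=\kappa_2\big(\phi N_{12}+\tau\phi'G[N]\big),$$

where

$$G[N]=2N_{12}-N_{11}-\tau N_{22},\qquad\phi=\frac{1-\tau}{1-\bar\kappa\tau},\qquad\phi'=-\frac{1-\bar\kappa}{(1-\bar\kappa\tau)^2}.$$

Meanwhile, (D.1) states that

$$\Delta m_1=s_1w_{11}(s_1,0)+w_1(s_1,0)-w_1(s),\qquad\Delta m_2=2\eta s_2-w_2(s)+O(s_2^2). \tag{D.6}$$

By (D.2), the derivatives $w_2$, $w_{12}$ and $w_{112}$ vanish when $s_2=0$. Letting $\epsilon\to0$ in the second equation of (D.6) gives $w_{11}+\tau w_{22}=0$ at $(1,0)$. This holds for all $\tau$, so $\nabla^2w(1,0)=0$.

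Put $\beta_1=-w_{111}$, $\beta_2=w_{122}$ and $\beta_3=w_{222}$, all evaluated at $(1,0)$. Then $\nabla^2w(s)=\epsilon N+O(\epsilon^2)$, with

$$N_{11}=\beta_1,\qquad N_{12}=\tau\beta_2,\qquad N_{22}=\tau\beta_3-\beta_2.$$

Dividing (D.6) by $\epsilon$ and taking limits gives $L_1[N]=\beta_1$ and $L_2[N]=2\eta\tau$. The first equation says that $\tau\phi'G[N]=(1-\phi)\beta_1$. We simplify it, and substitute it into the second, to obtain

$$3\tau\beta_2-\beta_1-\tau^2\beta_3=-(1-\bar\kappa\tau)\beta_1,$$

$$\kappa_2\big[(1-\tau)\beta_2+(1-\bar\kappa)\beta_1\big]=2\eta(1-\bar\kappa\tau).$$

Both are polynomial identities in $\tau$. The first implies $3\beta_2=\bar\kappa\beta_1$. The second implies $\kappa_2\beta_2=2\bar\kappa\eta$ and $\kappa_2\beta_1=2\eta$. Together these give $6\bar\kappa\eta=2\bar\kappa\eta$, so $\eta=0$. □

The next lemma covers a producer that colludes perfectly with two others who do not collude perfectly with each other.

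**LEMMA D.3.** *Consider a submarket made up of the products of $f$ and two products $1,2$ of two other producers. Suppose that $\kappa_{12}\kappa_{21}<1$ and that all other weights in this submarket equal one. Then $\nabla A_1^\top(\Delta V^f)\nabla A_2=0$.*

**Proof:** Write $s=(x,t_1,t_2)$, and define

$$q=-\frac{V_{12}}{t_1t_2},\qquad n_1=(1-\kappa_{12})qm_2,\qquad n_2=(1-\kappa_{21})qm_1.$$

These functions are smooth on $\mathcal S^+$. With $e_1,e_2$ the unit vectors of products $1$ and $2$, the first-order conditions read $Vm=s-t_1t_2(n_1e_1+n_2e_2)$. Setting $\Omega=s\cdot\nabla w$, we obtain

$$\Delta\Phi=\nabla\Omega-t_1t_2\,\Delta[H(n_1e_1+n_2e_2)]. \tag{D.7}$$

Let $P(x)=\Omega_{12}(x,0,0)$. Since $t_1H_{11}\to1$ as $t_1\to0$, row $1$ of (D.7) equals $\Omega_1-t_2\Delta n_1$ at $t_1=0$. By (D.1) this does not depend on $t_2$. Hence $\Delta n_1=P$ at $t_1=t_2=0$, and likewise $\Delta n_2=P$.

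Now apply $\partial^2/\partial t_1\partial t_2$ to the rows of $f$ at $t_1=t_2=0$. Using (D.1) and (D.2), we get $\nabla P=P\,\nabla(A_1+A_2)$. So $P$ is a constant multiple of $e^{A_1+A_2}$. That function is unbounded as $\mathbf 1\cdot x\to1$, while $P$ is bounded. Therefore $P=0$.

Since $P=2w_{12}+x\cdot\nabla_xw_{12}$, integration along rays gives $w_{12}(x,0,0)=0$. At $t_1=t_2=0$, the markups $m_1$ and $m_2$ are positive and are the same in both structures, by (C.2) and (D.2). At least one of $\kappa_{12},\kappa_{21}$ is below one, so $\Delta n_1=\Delta n_2=0$ implies $\Delta q=0$ there.

Finally, divide column $2$ of $HV=I$ by $t_2$ and let $t_1,t_2\to0$. The rows of $f$ give $V_{f2}/t_2\to-V^f\nabla A_2$. Row $1$ then gives

$$q=H_{12}-\nabla A_1^\top V^f\nabla A_2.$$

Since $\Delta q=0$ and $\Delta H_{12}=w_{12}=0$, the lemma follows. □

**LEMMA D.4.** *If $\Phi=\tilde\Phi$ on $\mathcal S$, then $F=\tilde F$.*

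**Proof:** Here we compare the two structures at the same $v$. Let $\mathcal N=\{v:\max_je^{v_j}\le\epsilon\}$ and $d_j(v)=\log D_j(v)-\log\tilde D_j(v)$. Since $d_j=\log(\rho_j/\tilde\rho_j)$, the number $M\equiv\sup_{\mathcal N}\max_j|d_j|$ is finite. The constants in the bounds below do not depend on $\epsilon$, for small $\epsilon$.

By Lemma B.1, $\Phi_j(s)-\log s_j$ is Lipschitz near $s=0$. On $\mathcal N$ we therefore have

$$m(D(v))-\tilde m(\tilde D(v))=\Phi(D(v))-\Phi(\tilde D(v))=d(v)+O(\epsilon M).$$

Consider the vector field $X_j=\sum_k\kappa_{jk}\,m_k(D(v))\,\partial/\partial v_k$. Both structures satisfy $(\kappa\circ B)m=\mathbf 1$, and $\tilde B=I+O(\epsilon)$ by (B.2). Hence

$$X_jd_j=\sum_k\kappa_{jk}m_k(B_{jk}-\tilde B_{jk})=-\sum_k\kappa_{jk}\tilde B_{jk}(m_k-\tilde m_k)=-d_j+O(\epsilon M).$$

The components of $X_j$ are bounded and non-negative on $\mathcal N$. Its backward flow thus exists for all time and stays in $\mathcal N$. Integrating along this flow, and using that $d_j$ is bounded, gives

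$$|d_j(v)|\le\int_{-\infty}^0e^{u}K\epsilon M\,du=K\epsilon M.$$

For small $\epsilon$ this forces $M=0$. By analyticity, $D=\tilde D$ on $\mathbb R^J$.

The function $1-\sum_jD_j(-v)$ is the distribution function of $(\log\nu_j+\varepsilon_j-\varepsilon_0)_j$. The characteristic function of $(\varepsilon_j-\varepsilon_0)_j$ is $\Gamma(1+i\sum_ju_j)\prod_j\Gamma(1-iu_j)$, which has no zeros. So $D$ determines $F$. □

**Proof of Theorem 4.1:** Fix a producer $f$ and let $x=s_f$. If $\kappa_{ff'}\kappa_{f'f}<1$ for some $f'$, Lemma D.2 applies. Otherwise, since there is no perfect cartel, two other producers have weights whose product is below one, and Lemma D.3 applies.

Note that $\Delta V^f=-V^f(\nabla_x^2w)\tilde V^f$. In either case, then, there are products $r,r'\notin f$, possibly equal, such that

$$(V^f\nabla A_r)^\top\,\nabla_x^2w(x,0)\,(\tilde V^f\nabla A_{r'})=0. \tag{D.8}$$

We claim that $w(x,0)\equiv0$.

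Under Assumption 4.1(a), $x$ is scalar and the outer factors in (D.8) are positive for small $x>0$. So the second derivative of $w(\cdot,0)$ vanishes near zero, and by analyticity on all of $(0,1)$. The claim follows because $w$ and $\nabla w$ vanish at the origin.

Under Assumption 4.1(b), let $\zeta=\nabla A_r(0)$ and $\zeta'=\nabla A_{r'}(0)$. Both vectors are positive, and $V^f$ and $\tilde V^f$ both equal $\operatorname{diag}(x)+O(|x|^2)$. Suppose the Taylor series of $w(x,0)$ at the origin is non-zero, and let $P$ be its non-zero homogeneous part of lowest degree. That degree is at least two, and (D.8) implies

$$\sum_{k,l}\zeta_k\zeta'_l\,x_kx_l\,\frac{\partial^2P}{\partial x_k\partial x_l}=0.$$

This operator multiplies the monomial $\prod_kx_k^{n_k}$ by $\sum_{k,l}\zeta_k\zeta'_l\,n_k(n_l-1\{k=l\})$, which is positive whenever $\sum_kn_k\ge2$. Hence $P=0$, a contradiction.

By (B.1), the map $x\mapsto y=e^{v(x)}$ in submarket $f$ therefore has the same Taylor series at zero in both structures. So does its inverse, $x_j=y_jE[\nu_j/(1+y\cdot\nu_f)]$. It follows that $\nu_f$ has the same mixed moments under $F$ and $\tilde F$. A distribution with bounded support is determined by its moments, which proves the claim.

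The claim holds for every producer, so (D.1) gives $\Phi=\tilde\Phi$. Lemma D.4 gives $F=\tilde F$. By (2.3), $c-\tilde c=\Psi-\tilde\Psi$, and the statements about costs follow from Lemma 2.1. □

**Proof of Theorem 4.2:** Under $\tilde F$ we have $s_k=e^{v_k}s_0$ for $k\ge2$, so $\tilde v_k=v_k$ for these products. Let $Y=1+\sum_{k\ge2}e^{v_k}=(1-s_1)/s_0$ and $G(u)=\tilde E[u\nu_1/(1+u\nu_1)]$. Then $s_1=G(e^{\tilde v_1}/Y)$. Since $v_1=\log(s_1/s_0)$,

$$v_1-\tilde v_1=\log\frac{s_1}{(1-s_1)G^{-1}(s_1)}\equiv\chi(s_1).$$

For a perfect cartel, $\Phi=\nabla(s\cdot v(s))$. Add $s_1\chi(s_1)/a$ to the total cost of the producer of product 1, and leave the other costs unchanged. Then $\tilde\Psi=\Psi$, so the same shocks and selection rule generate the same data.

In fact, each producer's profit is the same function of $s$ in the two structures. The equivalence therefore also holds under global maximization of joint profit and under quantity competition. Under price taking, add $\chi/a$ to $c_1$ instead. □

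## APPENDIX E: PROOFS FOR SECTION 5

**Proof of Theorem 5.1:** We first check that $\alpha\mapsto\Psi_\alpha(s)$ is continuous on $\mathcal A$ for each $s$. The ratio $\rho_j/\rho_0$ is a weighted average of $\nu_j$, so $v(s)$ is bounded over $\mathcal A$. The map $D$ and its Jacobian are jointly continuous in $(F,v)$. Uniqueness of the inverse then implies that $v(s)$ is continuous in $\alpha$, and hence so are $m(s)$ and $\Psi_\alpha(s)$.

Since $\mu$ has a density, for each observation the maps $\alpha\mapsto1\{U_\alpha\le\cdot\,;Z\le\cdot\}$ and $\alpha\mapsto1\{U_\alpha\le\cdot\}$ are bounded elements of the separable Banach space $C(\mathcal A,L^2(\mu))$. The strong law of large numbers in that space gives $\sup_{\mathcal A}|Q_n-Q|\to0$ almost surely, where the population criterion $Q$ is continuous. Since $Q(\alpha_0)=0$, Assumption 5.1(d) implies that every limit point $\alpha$ of $\hat\alpha$ satisfies $Q(\alpha)=0$. By right-continuity of distribution functions, $U_\alpha\perp Z$.

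By Assumption 5.1(c), $U_\alpha$ then has a positive continuous density $\tilde f_U$, and for $s\in\mathcal S$ and $z\in\mathcal Z$,

$$\tilde f_U(\Psi_\alpha(s)-z)\,|\det\nabla\Psi_\alpha(s)|=f_U(\Psi_{\alpha_0}(s)-z)\,|\det\nabla\Psi_{\alpha_0}(s)|.$$

Varying $z$ shows that $\tilde f_U$ is twice continuously differentiable. Assumption 2.2(c) holds for $\alpha$ because $\Psi_\alpha$ is one-to-one. The proof of Lemma 2.1 therefore applies to $\alpha_0$ and $\alpha$. Theorems 3.1 and 4.1 use observational equivalence only through that lemma, so their conclusions hold for every limit point. Assumption 4.1(b) holds by Assumption 5.1(b), which also fixes the additive constant in $c$. Compactness of $\mathcal A$ completes the proof. □
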